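# The Length of Complement Chains in Combinatorial Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration with $K$ arms, the complement of a suboptimal decision set is the better set that is easiest to tell apart from it. We ask how many times a set can be replaced by its complement before the optimum is reached. We show that the worst case is $K^{2-o(1)}$, and yet $o(K^2)$. This also determines the exponent of maximum-ratio augmentation and of the $\ell_1$ steepest-edge rule on 0/1 polytopes, for which the best known bounds were $\Omega(K^{3/2})$ and $O(K^2\log K)$. We then vary the definition of the complement. If the distance between sets is raised to a power $\alpha$, the worst case is $\Theta(K\log K)$ for $0<\alpha<1$ and $\Theta(K^{1+\alpha})$ for $\alpha>1$. If complements are only approximate, it is $\Theta(K^2)$.

## 1 Introduction

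In combinatorial pure exploration [Chen et al., 2014], a learner samples $K$ arms in order to find the set with the largest total mean in a given family. Gabillon et al. [2016] observed that the cheapest way to discard a set $U$ may be to compare it with another suboptimal set. They called the most convenient such witness the *complement* $\mathsf C_U$ and built a complexity measure $H$ on it. Their analysis repeatedly follows the sequence $U,\mathsf C_U,\mathsf C_{\mathsf C_U},\dots$ towards the optimum (their Propositions 1, 5 and 6), but only needs it to be finite. Later work obtained sharper sample complexity bounds by other means [Chen et al., 2017, Cao and Krishnamurthy, 2019]. To our knowledge, the length of this sequence has not been considered in the bandit literature.

The same iteration is known in integer programming as *maximum-ratio augmentation* [Schulz and Weismantel, 2002, Le Bodic et al., 2018]. De Loera et al. [2022] showed that the best ratio is attained along an edge of the underlying 0/1 polytope, and that following such $\ell_1$-steepest edges takes a strongly polynomial number of steps. Black et al. [2025] turned this into a pivot rule for the simplex method. Deza et al. [2024] gave an instance with $K$ steps. The best bounds we know of are those of Deza and Pokutta [2026], who place the worst case between $K^{3/2}/128$ and $\frac32K^2\log K$. They obtain bounds of the same orders for an approximate version of the rule.

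In this paper, we determine the exponent of the worst-case length. After fixing notation in Sect. 2, we show in Sect. 3 that the exponent is 2, although the length is always subquadratic. Both bounds come from a connection with locally decodable codes. In Sect. 4, we give bounds that are tight up to constants for other powers of the distance and for approximate complements. Finally, in Sect. 5, we show that the comparisons along a chain have total complexity at most $\frac32H$, however long the chain is. Complete proofs are in the appendices.

## 2 Problem Formulation

An instance consists of a set $\mathcal K$ of at most $K$ arms with means $\mu_i$ and a family $\mathcal C\subseteq2^{\mathcal K}$ of decision sets. The value of a set is $\mu_U=\sum_{i\in U}\mu_i$. The best decision set $U^*$ has value $\mu^*$ and is assumed unique, although our upper bounds on lengths do not use this. As in Gabillon et al. [2016], the gap, the distance and the *simplicity* of two distinct sets are
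$$\Delta_{V,U}=\mu_V-\mu_U,\qquad \overline d_{U,V}=|U\oplus V|,\qquad G_{V,U}=\Delta_{V,U}/\overline d_{U,V},$$
where $\oplus$ is the symmetric difference. The complement $\mathsf C_U$ of $U\ne U^*$ is a maximizer of $G_{V,U}$ over $V\in\mathcal C\setminus\{U\}$, with ties broken towards smaller distance.

We allow arbitrary real means. Replacing $\mu_i$ by $-\mu_i$ and every $U$ by $U\oplus\{i\}$ preserves all gaps and distances. After rescaling, every instance is therefore equivalent to one with means in $[0,1]$.

**Definition 1.** *Let $\alpha>0$ and $\rho\in(0,1]$. An **$(\alpha,\rho)$-chain** of length $T$ is a sequence of decision sets $U_0,\dots,U_T=U^*$ such that, for all $t<T$,*
$$\frac{\Delta_{U_{t+1},U_t}}{\overline d_{U_t,U_{t+1}}^{\,\alpha}}\ \ge\ \rho\max_{V\in\mathcal C\setminus\{U_t\}}\frac{\Delta_{V,U_t}}{\overline d_{U_t,V}^{\,\alpha}}\ >\ 0 .$$
*We write $L_{\alpha,\rho}(K)$ for the largest length over all instances. A **complement chain** is a $(1,1)$-chain, and $L(K)=L_{1,1}(K)$.*

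This definition permits any tie-breaking. All our lower bounds for $\rho=1$ hold under every tie-breaking rule.

We call the move from $U_t$ to $U_{t+1}$ *link* $t$, and say that it *exchanges* the arms in $U_t\oplus U_{t+1}$. Its size, gain and simplicity are
$$d_t=\overline d_{U_t,U_{t+1}},\qquad \Delta_t=\Delta_{U_{t+1},U_t},\qquad g_t=\Delta_t/d_t .$$
Its *scale* is the integer $\lceil\log_2g_t\rceil$. Logarithms without a base are natural.

## 3 Length of Complement Chains

When $\mathcal C$ consists of all sets of a given size, no arm is exchanged twice and chains have linear length. In general, they can be much longer.

**Theorem 1.** *There is a constant $c$ such that, for all large $K$,*
$$K^2\exp\!\big(-c(\log K\log\log K)^{2/3}\big)\ \le\ L(K)\ \le\ c\,K^2\,\frac{\log\log K}{\log K}.$$
*In the instances giving the lower bound, every maximizer is unique and the chain visits every decision set.*

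Since the best simplicity is always attained along an edge of the convex hull of $\mathcal C$ [De Loera et al., 2022], both bounds also hold for $\ell_1$ steepest-edge paths on 0/1 polytopes in $\mathbb R^K$.

For integer means bounded by $2^\kappa$, chains have length $O(K\kappa)$ [Le Bodic et al., 2018], and the previous lower bound was $\Omega(K\sqrt\kappa)$ [Deza and Pokutta, 2026]. Our construction nearly closes this gap as well.

**Corollary 1.** *For $10\log_2K\le\kappa\le K$, there are instances with integer means of absolute value at most $2^\kappa$ that have a complement chain of length at least $\kappa K^{1-o(1)}$.*

The proofs are in Appendix C. Here we describe the main ideas.

### 3.1 Lower Bound

A chain has $O(K\log K)$ scales and $O(K)$ links per scale. To come close to $K^2$, one vector of means must offer almost $K$ small and nearly disjoint exchanges at each of almost $K$ scales. Within each exchange, the contributions of all coarser scales have to cancel. This leads to the following notion.

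**Definition 2.** *An **$(N,m,\nu)$-layered family** consists of a set $X$ of size $N$, functions $f_1,\dots,f_m:X\to\{-1,0,1\}$, and nonempty blocks $B_{s,j}\subseteq X$ of a common size, for $1\le s\le m$ and $1\le j\le\nu$, such that for each layer $s$:*

* ***(a)** the blocks $B_{s,1},\dots,B_{s,\nu}$ are pairwise disjoint;*
* ***(b)** $f_s=1$ on each of them;*
* ***(c)** $f_r$ sums to zero on each of them, for all $r<s$.*

This is a one-sided form of a locally decodable code over the reals. The coefficient $a_s$ of $\sum_{r\le s}a_rf_r$ can be read from any one of $\nu$ disjoint blocks.

We turn any layered family into a chain of length at least $m\nu$ on $O(N)$ arms (Lemma 6). The means are essentially $\sum_s\epsilon^sf_s$, and in phase $s$ the chain collects the blocks of layer $s$ one at a time. Additional arms of mean zero keep different phases far apart, a device also used by Deza and Pokutta [2026].

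**Example 1: Reed–Muller layers.** Let $X=\{\pm1\}^{n+1}$ with $n$ divisible by 3. For each $I\subseteq\{1,\dots,n\}$ of size $n/3$, let $f_I(x)=x_0\prod_{i\in I}x_i$. Form a block by fixing the coordinates in $\{1,\dots,n\}\setminus I$ and requiring $f_I=1$. Every other $f_{I'}$ sums to zero on this block. Hence $m\nu=\binom n{n/3}2^{2n/3}=N^{\log_23-o(1)}$, which already exceeds $N^{3/2}$.

To reach the exponent 2, we index the layers by the points $z$ of an integer box, ordered by Euclidean norm. Each $z$ is separated from all earlier points by its tangent hyperplane, as in the construction of Behrend [1946]. Linear forms modulo a prime convert such separations into decoding rules, as in matching vector codes [Yekhanin, 2008, Efremenko, 2012, Dvir et al., 2011]. Hunter et al. [2026] use related lifts from the integers for point–line matchings.

Used directly, the tangent hyperplane requires a prime as large as the *square* of the side of the box, which limits $m$ to about $\sqrt N$. We instead test against each binary digit vector of $z$ separately. The prime then needs to be only slightly larger than the side, while the blocks still have size $N^{o(1)}$ (Lemma 5).

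### 3.2 Upper Bound

Links of size about $w$ occupy $O(K\log(3w))$ scales, with $O(K/w)$ links in each. Summing over dyadic $w$ gives $O(K^2)$.

To go further, we show that an arm is exchanged at most $3\sqrt K$ times per scale (Lemma 4). A scale with many small links therefore has many *disjoint* small links. Following Katz and Trevisan [2000], a small random set of arms then contains a link from most such scales. A small set of arms supports only few scales, so such scales are rare.

## 4 Variants of the Complement

### 4.1 Other Powers of the Distance

The complement minimizes the pairwise complexity $H_{U,V}=\overline d_{U,V}^{\,2}/\Delta_{U,V}^2$ over better sets $V$. Gabillon et al. [2016, Sect. 7] suggest that the square on the distance may be removable. This corresponds to $\alpha=1/2$ in Definition 1. The length of chains changes abruptly at their original choice $\alpha=1$.

**Theorem 2.** *For every fixed $\alpha\neq1$,*
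$$L_{\alpha,1}(K)=\begin{cases}\Theta(K\log K)&\text{if }0<\alpha<1,\\ \Theta(K^{1+\alpha})&\text{if }\alpha>1.\end{cases}$$

The proof is in Appendix D. For $\alpha<1$, the simplicity $g_t$ contracts by a factor $\alpha$ at every link, so only the number of scales matters. For $\alpha>1$, long jumps are penalized enough that a random walk on arms of mean zero rules out all shortcuts. When $\alpha<1$, links need not be edges of the polytope, so the theorem makes no claim about the Euclidean steepest-edge rule.

### 4.2 Approximate Complements

A learner can only estimate simplicities, which motivates the case $\rho<1$. A closely related procedure is *geometric scaling* [Schulz and Weismantel, 2002], which we take in the form studied by Deza and Pokutta [2026]. It keeps a threshold $\theta$, initially $\max_i|\mu_i|/2$. From $U\ne U^*$, it moves to an arbitrary $V$ with $G_{V,U}>\theta$, and halves $\theta$ if there is none. Its worst-case number of moves was known to lie between $\Omega(K^{3/2})$ and $O(K^2\log K)$.

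**Theorem 3.** *For every fixed $\rho\in(0,1)$, we have $L_{1,\rho}(K)=\Theta(K^2)$. The worst-case number of moves of geometric scaling is also $\Theta(K^2)$.*

The proof is in Appendix D. Together with Theorem 1, it shows that any fixed relative error lengthens the worst-case chain by an unbounded factor.

## 5 Comparison with the Learning Complexity

Gabillon et al. [2016] define
$$G_i=\min_{U:\,i\in U\oplus\mathsf C_U}G_{\mathsf C_U,U},\qquad H=\sum_{i\in\mathcal K}G_i^{-2}.$$
By their Lemma 1, comparing $U$ with $V$ takes $O(\overline d_{U,V}H_{U,V})$ pulls, up to a logarithmic factor. By Theorem 1, a chain may exchange an average arm $K^{1-o(1)}$ times. One might therefore expect that checking every link with fresh samples costs far more than $H$. It does not.

**Theorem 4.** *If $U_{t+1}=\mathsf C_{U_t}$ for all $t<T$ and $U_T=U^*$, then $\sum_{t<T}d_t\,H_{U_t,U_{t+1}}\le\frac32H$.*

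The proof is in Appendix E.

## 6 Discussion

Theorem 1 settles the exponent of $L(K)$ but leaves its subpolynomial factor open. By Lemma 6, any improvement of the upper bound is also a limitation on layered families. It is natural to ask whether such families exist with $m\nu\ge N^2/\mathrm{polylog}(N)$.

Our instances are designed for the purpose, and their changes of phase are links of size $\Theta(N)$. Some large links are unavoidable. If all links have size at most a constant $w_0$, then (6) below gives $T=O(K^{2-1/(8w_0)})$. The right exponent for bounded link size remains open, and our lower bounds do not address classical decision spaces such as paths and matchings.

## A Useful Properties of Chains

The first lemma is a sparse version of a lemma of Goemans (see Radzik [1998]), and is proved in the same way.

**Lemma 1.** *Consider any sequence of decision sets with increasing values. Let $S\subseteq\mathcal K$ and $w\ge1$. The links of size at most $w$ that exchange only arms of $S$ have at most $4|S|\log_2(3w)$ different scales.*

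*Proof.* Fix a parity, and choose one such link from each occurring scale of that parity. Suppose that $M\ge1$ links are chosen. List them by decreasing scale, let $v_1,\dots,v_M\in\{-1,0,1\}^S$ be their signed incidence vectors, and put $a_j=\|v_j\|_1\le w$. Successive simplicities drop by a factor of at least 2. Hence a positive multiple of $(\mu_i)_{i\in S}$ satisfies
$$\langle a_{j+1}v_j-2a_jv_{j+1},x\rangle\ge0\quad(j<M),\qquad\langle v_M,x\rangle\ge a_M .$$
A minimal face of this polyhedron contains a point $x$ obtained by setting some coordinates to zero and solving a nonsingular square subsystem with equality. Each row, including its right-hand side, is integral with $\ell_1$ norm at most $3w^2$. Cramer's rule and Hadamard's inequality give
$$2^{M-1}\le\langle v_1,x\rangle/a_1\le\|x\|_\infty\le(3w^2)^{|S|}.$$
Thus $M\le2|S|\log_2(3w)$. Adding the two parities proves the claim. □

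For $w\in\{1,2,4,\dots\}$ and $k\in\mathbb Z$, let $\mathcal T_{w,k}$ be the set of links with scale $k$ and size in $(w/2,w]$.

**Lemma 2.** *Suppose that a sequence of decision sets $U_0,\dots,U_T$ satisfies*
$$0<\mu^*-\mu_{U_t}\le\rho^{-1}\Delta_t\,(K/d_t)^\alpha\qquad(t<T),\tag{1}$$
*as every $(\alpha,\rho)$-chain does. Then $|\mathcal T_{w,k}|\le4\rho^{-1}(2K/w)^\alpha$, and $T=O(K^{1+\alpha})$ for fixed $\alpha$ and $\rho$.*

*Proof.* For chains, (1) follows by taking $V=U^*$ in Definition 1. At the first link of $\mathcal T_{w,k}$, the remaining gap is at most $\rho^{-1}2^kw(2K/w)^\alpha$ by (1). Every link of $\mathcal T_{w,k}$ gains more than $2^kw/4$, and all other gains are positive. This proves the first claim. By Lemma 1,
$$T\le\sum_{w\in\{1,2,4,\dots\}}4K\log_2(3w)\cdot4\rho^{-1}(2K/w)^\alpha=O(K^{1+\alpha}).\qquad\square$$

For $\alpha=1$, the next lemma is Proposition 4 of Gabillon et al. [2016].

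**Lemma 3.** *In an $(\alpha,1)$-chain with $\alpha\le1$, we have $g_{t+1}\le\alpha g_t$.*

*Proof.* Take $V=U_{t+2}$ in Definition 1. By the triangle inequality and concavity,
$$\Delta_t+\Delta_{t+1}\le\Delta_t(1+d_{t+1}/d_t)^\alpha\le\Delta_t(1+\alpha d_{t+1}/d_t).\qquad\square$$

**Lemma 4.** *In a complement chain, each arm is exchanged by at most $3\sqrt K$ links of any given scale.*

*Proof.* By Lemma 3, $g_t$ is nonincreasing, so the links of a scale are consecutive. For $t\le s$,
$$g_s\sum_{r=t}^sd_r\le\Delta_{U_{s+1},U_t}\le g_t\,\overline d_{U_t,U_{s+1}}.\tag{2}$$
In particular, the sizes of the links of one scale sum to at most $2K$.

Suppose that the links $t_1<\dots<t_a$ of this scale exchange arm $i$. Put $D_j=\sum_{r=t_j}^{t_{j+1}}d_r$ for $j<a$. Each link occurs in at most two of these sums, so $\sum_jD_j\le4K$.

Arm $i$ is exchanged at least twice between $U_{t_j}$ and $U_{t_{j+1}+1}$, so these sets are at distance at most $D_j-2$. By (2),
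$$g_{t_{j+1}}/g_{t_j}\le1-2/D_j\le e^{-2/D_j}.$$
The product of these ratios exceeds $1/2$, so $\sum_j1/D_j\le(\log2)/2$. The Cauchy–Schwarz inequality gives $(a-1)^2\le2K\log2$, and hence $a\le3\sqrt K$. □

## B Clocks

All our constructions use *clock arms*. They have mean zero and serve only to control distances.

**Proposition 1.** *For all $\eta\in(0,1/2]$ and $b\ge1$, there are integers $A$ and $R$ with the following property. For every large integer $h$, there are subsets $W_t$, $0\le t\le h^b$, of a set of $Ah$ arms such that $\overline d_{W_t,W_{t+1}}=1$ and*
$$\overline d_{W_t,W_{t+u}}\ge(1-\eta)\min(u,h)\qquad\text{whenever }u\ge R.$$

*Proof.* Take $A=\lceil e\,2^{1+2/\eta}\rceil$ and $R>4b/\eta$. Obtain $W_{t+1}$ from $W_t$ by flipping an independent, uniformly random arm. Fix $t$ and $u\ge R$, and put $v=\min(u,h)\in[R,h]$.

Suppose that $\overline d_{W_t,W_{t+u}}<(1-\eta)v$. Then the distance to $W_t$ is below $2v$ throughout the last $v$ steps, and at least $\eta v/2$ of these steps decrease it. Given the past, a step taken at distance below $2v$ decreases the distance with probability at most $2v/(Ah)$. The event therefore has probability at most
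$$2^v\Big(\frac{2v}{Ah}\Big)^{\eta v/2}\le\Big(\frac v{eh}\Big)^{\eta v/2}\le\Big(\frac R{eh}\Big)^{\eta R/2}=o(h^{-2b}).$$
The second inequality holds because $v\log(v/(eh))$ decreases on $(0,h]$. A union bound over at most $h^{2b}$ pairs completes the proof. □

Take $\eta=1/10$, $b=3$, $h=20N$ and $Z_s=W_{10Ns}$. For large $N$, this gives sets $Z_1,\dots,Z_{N^2}$ on $O(N)$ clock arms with
$$9N\le\overline d_{Z_s,Z_{s+1}}\le10N,\qquad\overline d_{Z_s,Z_{s'}}\ge18N\quad\text{if }|s-s'|\ge2.\tag{3}$$

## C Proof of Theorem 1

### C.1 The Layered Family

**Lemma 5.** *Let $1\le\ell\le n$, and let $p$ be a prime with $n2^\ell<p\le2n2^\ell$. There is an $(N,m,\nu)$-layered family with*
$$N=p^{n+1},\qquad m=2^{n\ell}\ge\frac N{p(2n)^n},\qquad\nu=\frac{p-1}2\,p^{n-\ell}\ge\frac N{3p^\ell}.$$

*Proof.* List the points of $\{0,\dots,2^\ell-1\}^n$ as $z_1,\dots,z_m$ by nondecreasing Euclidean norm. Write
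$$z_s=\sum_{j=0}^{\ell-1}2^jz_s^{(j)},\qquad z_s^{(j)}\in\{0,1\}^n.$$

**Step 1.** We claim that for all $r<s$, there is a $j$ with $\langle z_r-z_s,z_s^{(j)}\rangle\not\equiv0\pmod p$.

Each of these inner products has absolute value less than $n2^\ell<p$. If all of them vanish modulo $p$, they vanish over the integers, and so $\langle z_r-z_s,z_s\rangle=0$. Then
$$\|z_r\|_2^2=\|z_s\|_2^2+\|z_r-z_s\|_2^2>\|z_s\|_2^2,$$
which contradicts the ordering.

**Step 2.** On $X=\mathbb F_p^n\times\mathbb F_p$, define the linear forms $\lambda_s(x,y)=\langle z_s,x\rangle-y$. The $\ell$ vectors
$$e_{s,j}=\big(z_s^{(j)},\langle z_s,z_s^{(j)}\rangle\big)$$
lie in $\ker\lambda_s$, which has dimension $n\ge\ell$. Choose an $\ell$-dimensional subspace $E_s\subseteq\ker\lambda_s$ containing them. Since $\lambda_r(e_{s,j})=\langle z_r-z_s,z_s^{(j)}\rangle$, Step 1 shows that $\lambda_r$ is not identically zero on $E_s$ when $r<s$.

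**Step 3.** The prime $p$ is odd. Let $\phi:\mathbb F_p\to\{-1,0,1\}$ equal $0$ at $0$, equal $1$ on $\{1,\dots,(p-1)/2\}$, and equal $-1$ elsewhere. Put $f_s=\phi\circ\lambda_s$. This function is constant on each coset of $E_s$.

The blocks of layer $s$ are the cosets on which $f_s=1$. They are disjoint, have size $p^\ell$, and there are $\frac{p-1}2p^{n-\ell}$ of them. For $r<s$, the form $\lambda_r$ takes every value equally often on each coset of $E_s$. Since $\phi$ sums to zero, so does $f_r$ on that coset. □

### C.2 From Layers to a Chain

**Lemma 6.** *There is a constant $c_0\ge50$ such that, for large $N$, every $(N,m,\nu)$-layered family yields an instance with at most $c_0N$ arms and $m(\nu+1)$ decision sets, with the following properties. Every maximizer in Definition 1 with $\alpha=1$ is unique, and the complement chain from the worst set visits all sets. The means can be taken to be integers of absolute value at most $(50N)^{m+4}$.*

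*Proof.* Let $q$ be the block size and $\epsilon=1/(50N)$. Conditions (b) and (c) make $f_1,\dots,f_m$ linearly independent, so $m\le N$.

**The means.** For $x\in X$, put
$$\mu_x=\sum_{r=1}^m\epsilon^rf_r(x)+\epsilon^{m+1}\xi(x),\qquad\xi(x)\in\{1/N^3,2/N^3,\dots,1\}.$$
If $\xi$ is uniformly random, two disjoint blocks have equal value with probability at most $N^{-3}$. As $m\binom\nu2<N^3$, we can fix $\xi$ so that the blocks within each layer have distinct values. Number them by decreasing value. By (b) and (c), $|\mu_{B_{s,j}}/q-\epsilon^s|\le\sum_{r>s}\epsilon^r$, and therefore
$$\tfrac12\epsilon^s\le\mu_{B_{s,j}}/q\le\tfrac32\epsilon^s.\tag{4}$$

The instance has three kinds of arms:

* two copies of $X$, both with the means above;
* one arm $o_s$ of mean $-3N\epsilon^s$ for each layer $s$;
* the clock arms of (3).

There are $O(N)$ arms in total. Multiplying all means by $N^3\epsilon^{-m-1}$ gives integers of absolute value at most $3N^4(50N)^m\le(50N)^{m+4}$.

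**The decision sets.** Place the blocks of odd layers in the first copy of $X$, and those of even layers in the second. The decision sets are
$$U_{s,j}=Z_s\cup\{o_s\}\cup B_{s,1}\cup\dots\cup B_{s,j},\qquad1\le s\le m,\quad0\le j\le\nu.$$
By (4) and $\nu q\le N$,
$$-3N\epsilon^s\le\mu_{U_{s,j}}\le-N\epsilon^s.\tag{5}$$
By (4) and (5), values increase strictly in the lexicographic order of $(s,j)$. It remains to show that, from each set, the next set has strictly larger simplicity than all later ones.

**Case 1) $j<\nu$.** The simplicity of moving to $U_{s,j'}$ with $j'>j$ is the average of $\mu_{B_{s,i}}/q$ over $j<i\le j'$. It is uniquely maximized at $j'=j+1$, where it is at least $\epsilon^s/2$. A set in a later layer gains at most $3N\epsilon^s$ by (5), and is at distance at least $9N$ by (3). Its simplicity is at most $\epsilon^s/3$.

**Case 2) $j=\nu$ and $s<m$.** Let $a=-\mu_{U_{s,\nu}}\ge N\epsilon^s$. By (5), every later set gains between $(1-3\epsilon)a$ and $a$. Layers $s$ and $s+1$ use different copies of $X$, so the distance to $U_{s+1,j'}$ is $D+j'q$, where
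$$D=\overline d_{Z_s,Z_{s+1}}+2+\nu q\le13N.$$
Sets in layers beyond $s+1$ are at distance at least $18N$. Thus $U_{s+1,0}$ has simplicity at least $(1-3\epsilon)a/D$, while every other later set has simplicity at most $a/(D+1)$. The first quantity is larger, because $3\epsilon(D+1)\le42/50<1$. □

### C.3 The Lower Bound and Corollary 1

Let $\Lambda=\log_2K$, $\sigma=(\Lambda\log_2\Lambda)^{2/3}$ and $n=\lceil\sigma/\log_2\Lambda\rceil$. Then $n\log n=O(\sigma)=o(\Lambda)$. Let $\ell$ be the largest integer with $c_0(2n2^\ell)^{n+1}\le K$. For large $K$,
$$1\le\ell\le\Lambda/n\le\sqrt\sigma\le n.$$
Bertrand's postulate provides a prime $p$ as in Lemma 5, with $\log p=O(\sqrt\sigma)$. The choice of $\ell$ gives $c_0N\le K<c_04^{n+1}N$.

Each of $4^{n+1}$, $p(2n)^n$ and $p^\ell$ is $2^{O(\sigma)}$. Hence $m$ and $\nu$ are both at least $K2^{-O(\sigma)}$. Lemma 6 gives a chain of length
$$m(\nu+1)-1\ge m\nu\ge K^22^{-O(\sigma)},$$
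which is the claimed lower bound.

For Corollary 1, keep only the first $m'=\min(m,\lfloor\kappa/\Lambda\rfloor-4)$ layers. As $50N\le K$, the integer means are at most $K^{m'+4}\le2^\kappa$ in absolute value. As $10\Lambda\le\kappa\le K$, we have $m'\ge\min(m,\kappa/(2\Lambda))\ge\kappa K^{-o(1)}$. The chain has length at least $m'\nu\ge\kappa K^{1-o(1)}$. □

### C.4 The Upper Bound

Fix a complement chain and a power of two $w$, and let $T_w=\sum_k|\mathcal T_{w,k}|$. By Lemma 2, $|\mathcal T_{w,k}|\le8K/w$. Call the scale $k$ *heavy* if $|\mathcal T_{w,k}|\ge3wK^{3/4}$.

By Lemma 4, a link of $\mathcal T_{w,k}$ shares an arm with at most $3w\sqrt K$ links of $\mathcal T_{w,k}$, itself included. Choosing greedily, we find in every heavy scale at least $K^{1/4}$ links of $\mathcal T_{w,k}$ that exchange pairwise disjoint sets of arms.

Put each arm into a set $S$ independently with probability $K^{-1/(4w)}$. Each of these disjoint links lies within $S$ with probability at least $K^{-1/4}$, independently of the others. So at least one of them does with probability at least $1-1/e>1/2$. Taking expectations in Lemma 1, the number of heavy scales is at most
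$$8\,\mathbb E|S|\log_2(3w)\le8K^{1-1/(4w)}\log_2(3w).$$
Lemma 1 also bounds the number of other scales with $\mathcal T_{w,k}\neq\varnothing$ by $4K\log_2(3w)$. Therefore
$$T_w\le\Big(12wK^{7/4}+\frac{64}wK^{2-1/(4w)}\Big)\log_2(3w).\tag{6}$$

For $w\le\log K$, we use (6). The inequality $e^{-x}\le2/x^2$ gives $K^{-1/(4w)}/w\le32w/\log^2K$, and these terms sum to at most $64/\log K$. For $w>\log K$, we use the bound $T_w\le32K^2\log_2(3w)/w$ from Lemmas 1 and 2. Both ranges contribute $O(K^2\log\log K/\log K)$. □

## D Proofs of Theorems 2 and 3

### D.1 The Upper Bounds

For $\alpha<1$, Lemma 3 shows that each scale contains at most $1+1/\log_2(1/\alpha)$ links. Lemma 1 with $w=K$ bounds the number of scales by $4K\log_2(3K)$.

The upper bounds for $\alpha>1$ and for $L_{1,\rho}$ are given by Lemma 2.

In geometric scaling, the remaining gap is always at most $2\theta K$. This holds initially, it holds after each halving because no move was available, and moves preserve it. Since each move has $g_t>\theta$, condition (1) holds with $\alpha=1$ and $\rho=1/2$. Lemma 2 gives $O(K^2)$ moves. □

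### D.2 The Lower Bound for $\alpha<1$

We first need $N$ reals with $\Omega(N\log N)$ geometrically decreasing signed sums. Their existence is due to Goldmann (see Goemans et al. [2017], and Håstad [1994] for the underlying Fourier idea). We include a short proof.

Let $X=\{0,1\}^{2n}$ and $N=4^n$. List the subsets of $\{1,\dots,2n\}$ of size at most $n$ as $I_1,\dots,I_m$, by nondecreasing size. Then $m\ge N/2$. Put
$$\chi_s(x)=(-1)^{\sum_{i\in I_s}x_i},\qquad\psi=\sum_{s=1}^m2^{-ns}\chi_s.$$
For each $s$ and each $j\in\{n+1,\dots,2n\}$, choose $J\supseteq I_s$ of size $j$. Let $v_{s,j}$ equal $\chi_s$ on the points of $X$ supported in $J$, and zero elsewhere.

The inner product $\langle v_{s,j},\chi_r\rangle$ equals $2^j$ if $I_r\cap J=I_s$, and is zero otherwise. The first case occurs for $r=s$ and never for $r<s$. Hence
$$2^{j-ns}\le\langle v_{s,j},\psi\rangle<2^{j-ns+1},$$
and the $mn$ exponents $j-ns$ are distinct.

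Fix $\tau>0$ with $1-\tau>(2/3)^\alpha$. Sorting these sums and keeping a constant fraction of them gives positive numbers $a_1,\dots,a_M$ with $a_{i+1}\le\tau a_i$, where $M=\Omega(N\log N)$ and $M\le N^2$.

For each $x\in X$, create two arms with means $\pm\psi(x)$. Some subset $S_i$ of these $2N$ arms has value $-a_i$. The decision sets are $U_i=S_i\cup Z_i$, with $Z_i$ as in (3). From $U_i$, the ratio in Definition 1 is at least $(1-\tau)a_i/(12N)^\alpha$ for $U_{i+1}$. For every later set it is at most $a_i/(18N)^\alpha$, which is strictly smaller. The chain from $U_1$ therefore visits all $M$ sets, using $O(N)$ arms. □

### D.3 A Counter with Small Links

The remaining constructions use the signed digits of Booth [1951].

**Proposition 2.** *Let $h,P\ge1$ be integers and $\gamma_t=2^{h-1-\lfloor t/P\rfloor}$. There are $O(h+\log P)$ arms, whose means are signed powers of two, and subsets $Y_0,\dots,Y_{hP}$ of them such that*
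$$\overline d_{Y_t,Y_{t+1}}\le6,\qquad\Delta_{Y_{t+1},Y_t}=\gamma_t,\qquad\Delta_{Y_{t+u},Y_t}\le\gamma_t\min(u,2P).$$

*Proof.* Let $y_t=\sum_{r<t}\gamma_r<2^hP$. If $\beta_0,\beta_1,\dots$ are the binary digits of $y_t$ and $\beta_{-1}=0$, then
$$y_t=2y_t-y_t=\sum_{j=0}^{h+\lceil\log_2P\rceil}(\beta_{j-1}-\beta_j)2^j.$$
For each $j$, create two arms with means $\pm2^j$. Let $Y_t$ contain the positive one, the negative one, or neither, according to the sign of $\beta_{j-1}-\beta_j$. Then $\mu_{Y_t}=y_t$.

Adding $2^a$ turns a possibly empty run of ones at positions $a,\dots,a'-1$ into zeros, and turns the zero at position $a'$ into a one. The differences $\beta_{j-1}-\beta_j$ can change only for $j\in\{a,a',a'+1\}$, so at most six arms are exchanged. The last inequality holds because $\gamma_t$ is nonincreasing and halves every $P$ steps. □

### D.4 The Lower Bound for $\alpha>1$

Apply Proposition 1 with $\eta=1/2$ and $b=1+\alpha$, and increase $R$ so that $R^{\alpha-1}>14^\alpha$. Let $P=\lfloor(h/14)^\alpha/4\rfloor$. Take the decision sets $U_t=Y_t\cup W_t$ for $0\le t\le hP$, on $O(h)$ arms.

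From $U_t$, the set $U_{t+1}$ has ratio at least $\gamma_t/7^\alpha$. For $u\ge R$, the ratio of $U_{t+u}$ is at most
$$\frac{\gamma_tu}{(u/2)^\alpha}<\frac{\gamma_t}{7^\alpha}\quad\text{if }u\le h,\qquad\qquad\frac{2P\gamma_t}{(h/2)^\alpha}<\frac{\gamma_t}{7^\alpha}\quad\text{if }u>h.$$
Every link of an $(\alpha,1)$-chain therefore advances the index by less than $R$. Any such chain from $U_0$ has length at least $hP/R=\Omega(h^{1+\alpha})$. This completes the proof of Theorem 2. □

### D.5 The Lower Bounds in Theorem 3

Apply Proposition 1 with $\eta=\min(1/4,(1-\rho)/2)$ and $b=2$. Fix an integer $a\ge0$ such that $q=3\cdot2^a\ge\max(R,6/\eta)$. Let $P=\lfloor h/(2q)\rfloor$, and take the decision sets $U_t=Y_t\cup W_{qt}$ for $0\le t\le hP$, on $O(h)$ arms.

Consecutive sets are at distance at most $q+6\le(1+\eta)q$. For all $u\ge1$,
$$\overline d_{U_t,U_{t+u}}\ge(1-\eta)\min(qu,h)\ge(1-\eta)\,q\min(u,2P).$$
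Together with Proposition 2, this gives
$$\frac{\gamma_t}{(1+\eta)q}\le G_{U_{t+1},U_t}\le\max_{V\neq U_t}G_{V,U_t}\le\frac{\gamma_t}{(1-\eta)q}.\tag{7}$$
Since $(1-\eta)/(1+\eta)\ge\rho$, the whole sequence is a $(1,\rho)$-chain. Its length is $hP=\Omega(h^2)$.

Finally, run geometric scaling on this instance from $U_0$. Every threshold is a power of two. The interval between the two ends of (7) contains no power of two, because $\gamma_t$ is one and $[(1-\eta)q,(1+\eta)q]\subset(2^{a+1},2^{a+2})$. Whenever some move from $U_t$ is allowed, the move to $U_{t+1}$ is therefore allowed too. Hence there is a run that makes all $hP$ moves. □

## E Proof of Theorem 4

For $g>0$, let
$$F(g)=\sum_{t:\,g_t\le g}\Delta_t,\qquad Q(g)=|\{i\in\mathcal K:G_i\le g\}|.$$
We claim that $F(g)\le gQ(g)$. This is clear if no link has $g_t\le g$. Otherwise, let $t$ be the first such link. By Lemma 3, $F(g)=\Delta_{U^*,U_t}\le g_t\,\overline d_{U_t,U^*}$. Every arm $i\in U_t\oplus U^*$ is exchanged by some link $r\ge t$, so $G_i\le g_r\le g$. Hence $\overline d_{U_t,U^*}\le Q(g)$, which proves the claim.

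Since $d_tH_{U_t,U_{t+1}}=\Delta_t/g_t^3$, we conclude that
$$\sum_{t<T}d_tH_{U_t,U_{t+1}}=\int_0^\infty\frac{3F(g)}{g^4}\,dg\le\int_0^\infty\frac{3Q(g)}{g^3}\,dg=\frac32\sum_{i\in\mathcal K}G_i^{-2}=\frac32H.\qquad\square$$
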